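# Majority Rule with One Bit per Voter: Pure Nash Implementation by Direct Mechanisms in Large Electorates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which social choice functions can be Nash implemented by a direct mechanism when reports need not be truthful. Throughout, preferences are strict and unrestricted, mechanisms are deterministic, and equilibria are pure. We prove that, in every sufficiently large electorate, majority rule and all other quota rules on two outcomes can be implemented with two actions per voter. This is the least possible number. Three actions suffice for every monotone rule on two outcomes, and some rules need three. As an application, we obtain an untruthful revelation principle for large electorates: a Nash implementable social choice function is implemented by a direct mechanism whenever it is anonymous or there are at least three outcomes. With two outcomes the same holds for almost all implementable functions, but not for all.

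## 1 Introduction

*Implementation theory* studies how to design a game whose equilibria all produce the outcome that a planner wants. The smallest natural candidates are the *direct mechanisms*, in which the actions of a voter are the possible preferences. For dominant strategies, the revelation principle justifies looking no further. For Nash equilibria, the standard constructions ask the voters for much more.

The aim of this paper is to find out whether the extra actions are needed. The question arises from the logic of Troquard, van der Hoek and Wooldridge [1], whose models are direct mechanisms equipped with true preferences. Their first example contains a direct mechanism that Nash implements a dictatorship untruthfully: the dictator gets what he wants by reporting the opposite. What else can be implemented in this way?

Consider three voters and two outcomes, where $b$ should be chosen only if everybody prefers it to $a$. Asking for votes fails, since "everybody votes $a$" is always an equilibrium. Instead, let each voter send one bit, and choose $b$ exactly when the three bits are equal. If they are equal, any voter can change the outcome, so we have an equilibrium just when everybody prefers $b$. If they are not, only the odd one out can change the outcome, so we have an equilibrium just when that voter prefers $a$. The rule is implemented, although no bit means anything by itself.

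Our main result is that one bit per voter also implements majority rule, and every other quota rule, in pure equilibria, provided the electorate is large enough. Some condition on its size is necessary: majority among three voters cannot be implemented with one bit each.

Maskin's mechanism [2] asks each voter for a preference profile, an outcome and an integer. Saijo [3] reduced the profile to two preferences, and McKelvey [4] also obtained smaller message spaces. Reichelstein and Reiter [5] showed that, in exchange economies, implementation needs strictly larger messages than are needed when incentives are ignored. The closest work concerns two outcomes. Xiong [6] proved that *voting mechanisms*, in which extra support never hurts an outcome, implement only dictatorships. Kirneva and Núñez [7] escape this impossibility for majority among $2p+1$ voters by using lotteries and $2\binom{2p}{p}$ actions per voter. We use no lotteries and keep the two actions of an ordinary ballot. What we give up is the monotonicity of the outcome function.

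Section 2 fixes the definitions. Section 3 presents the mechanisms, and Section 4 applies them to direct implementation and to the logic of [1]. Section 5 discusses what remains open. The two longer proofs follow the references.

## 2 Background

Let $N=\{1,\dots,n\}$ be the set of voters, $K$ a finite set of outcomes, and $L(K)$ the set of linear orders on $K$. A *social choice function* (SCF) is a map $F:L(K)^N\to K$. It is *anonymous* if it is invariant under permutations of the voters.

**Definition 1 (Implementation).** A *game form* consists of an action set $A_i$ for each voter and an outcome function $o:\prod_i A_i\to K$. It is a *direct mechanism* if every $A_i$ is $L(K)$. It *NE-implements* $F$ if, at every preference profile $<$, there is a pure Nash equilibrium and every pure Nash equilibrium has outcome $F(<)$.

**Definition 2 (Binary rule).** A *binary rule* is a non-constant map $f:2^N\to\{a,b\}$ such that $f(C)=a$ and $C\subseteq C'$ imply $f(C')=a$. It defines the SCF that selects $f(C)$ when $C$ is the set of voters preferring $a$ to $b$. The rule with *quota* $q\in\{1,\dots,n\}$ has $f(C)=a$ iff $|C|\ge q$.

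A coalition $W$ is *$a$-winning* if $f(W)=a$, and *$b$-winning* if $f(N\setminus W)=b$. A set is *critical* if it is minimal with $f(C)=a$ or maximal with $f(C)=b$. For quota $q$, the critical sets are those of size $q$ or $q-1$.

**Remark 1.** An NE-implementable SCF is Maskin monotonic [2], and hence strategy-proof [8]. If its range has at least three elements, some voter always obtains his favourite outcome in the range [9, 10]. If its range has two elements, strategy-proofness says that it is given by a binary rule. So binary rules are the only difficult case.

In a game form with outcomes in $\{a,b\}$, let $\mathrm{Piv}(z)$ be the set of voters who can change the outcome by deviating alone from the action profile $z$. We call these voters *pivotal*.

**Lemma 1.** Such a game form NE-implements $f$ iff both of the following hold.

- **(S)** For every $z$, the coalition $\mathrm{Piv}(z)$ is $o(z)$-winning.
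- **(E)** For each outcome $c$, every minimal $c$-winning coalition is $\mathrm{Piv}(z)$ for some $z$ with $o(z)=c$.

*Proof.* A profile $z$ is an equilibrium iff all members of $\mathrm{Piv}(z)$ prefer $o(z)$. So (S) makes every equilibrium correct, and (E) provides one.

Conversely, suppose $f$ is implemented. Letting exactly the members of $\mathrm{Piv}(z)$ prefer $o(z)$ gives (S). Now let exactly the members of a minimal $c$-winning coalition $W$ prefer $c$. An equilibrium $z$ has $o(z)=c$ and $\mathrm{Piv}(z)\subseteq W$. By (S) and minimality, $\mathrm{Piv}(z)=W$. ∎

## 3 Mechanisms with few actions

### 3.1 Colouring the cube

With two actions per voter, an action profile is a subset $z\subseteq N$, and $o$ is a colouring of the cube $2^N$. We write $z\triangle i$ for the *neighbour* of $z$ in direction $i$, and we measure distance by $|z\triangle z'|$. Put
$$B(z)=\{i\in N: o(z\triangle i)=b\}.$$
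Then $\mathrm{Piv}(z)$ is $B(z)$ if $o(z)=a$, and $N\setminus B(z)$ if $o(z)=b$. Lemma 1 therefore becomes the following.

**Lemma 2.** A colouring NE-implements $f$ iff $o(z)=f(B(z))$ for every $z$, and every critical set is $B(z)$ for some $z$.

Thus each action profile encodes a preference profile, which is read from the colours of its neighbours.

**Example 1.** Majority among three voters cannot be implemented with two actions each. By (S), the monochromatic edges of the cube would be pairwise disjoint. By (E), there would be one of each colour in each direction. This needs twelve profiles, and there are eight.

**Example 2.** For any $n\ge2$, let $a$ be chosen iff voter 1 or voter 2 prefers it. This rule cannot be implemented with two actions each. By (E), some $z$ has $o(z)=a$ and $\mathrm{Piv}(z)=\{1\}$. So $z\triangle1$ has colour $b$ and $z\triangle 2$ has colour $a$. Every $b$-winning coalition contains voter 2, so $z\triangle1\triangle2$ has colour $a$. Then neither 1 nor 2 is pivotal at $z\triangle2$, contrary to (S).

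### 3.2 Rules close to majority

From now on, $\delta=10^{-4}$.

**Theorem 1 (Majority).** For all sufficiently large $n$ the following holds. Suppose $|q-n/2|\le\delta n$, and every critical set of the binary rule $f$ has size within $n^{1/3}$ of $q$. Then $f$ is NE-implemented by a game form with two actions per voter.

The difficulty is a lack of room. Majority has of the order of $2^n/\sqrt n$ critical sets. Each prescribes the colours of $n$ profiles, and there are only $2^n$ profiles in all.

We single out pairwise non-adjacent *open* profiles, among which every critical set is encoded, and we colour them according to Lemma 2. All other profiles are made to have so many pivotal voters that (S) holds automatically. The proof is in Appendix A.

### 3.3 Quota rules

**Theorem 2 (Quotas).** For all sufficiently large $n$, every quota rule is NE-implemented by a game form with two actions per voter.

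Quotas near $n/2$ are covered by Theorem 1. For the others, we encode the critical sets in disjoint pieces of the cube that satisfy (S) by themselves, and we colour the rest by maximising a potential. The proof is in Appendix B.

Two actions are necessary, because under a quota rule every voter belongs to a minimal winning coalition and must be pivotal somewhere.

### 3.4 Arbitrary binary rules

By Example 2, the next result cannot be improved to two actions.

**Theorem 3 (Three actions).** For all sufficiently large $n$, every binary rule is NE-implemented by a game form with three actions per voter.

*Proof.* Let the actions be $0,1,2$, and identify $a,b$ with $0,1$ modulo 2. A *line* in direction $i$ consists of three profiles differing only in the action of $i$. A voter fails to be pivotal at $z$ iff his line through $z$ is monochromatic. First colour each profile by the parity of its number of zeros. No line is then monochromatic.

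A *task* is a pair $(c,T)$ such that $T\ne\emptyset$ and $N\setminus T$ is a minimal $c$-winning coalition. A *centre* for it is a profile whose set $O$ of zeros satisfies $O\subseteq T$ and $|O|+1\equiv c\pmod 2$. The number of centres is
$$2^{n-|T|}\,\frac{3^{|T|}\pm1}{2}\ \ge\ \tfrac13\,2^n(3/2)^{|T|}.$$

Choose one centre per task, in increasing order of $|T|$, keeping them at Hamming distance at least 5 from one another. Each choice excludes at most $(2n+1)^4$ profiles. There are at most $2\cdot2^{0.82n}$ earlier tasks if $|T|\le n/4$, and at most $2^{n+1}$ otherwise. So the choice is always possible for large $n$.

For a task with centre $p$, let $\Phi$ consist of $p$ and the profiles obtained from $p$ by exchanging 1 and 2 in the action of one voter of $T\setminus O$. Switch the colour of each member of $\Phi$, which makes it $c$. The sets $\Phi$ of different tasks are at distance at least 3, so lines meeting different sets are disjoint.

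Consider a line in direction $i$ through some $y\in\Phi$. If $i\in O$, its other two profiles have colour $c$. If $i\notin O$, its profile with action 0 has colour $c$, and the line is monochromatic iff its third profile is in $\Phi$. This requires $i\in T\setminus O$, and it does occur for each such $i$ when $y=p$.

Hence $\mathrm{Piv}(p)=N\setminus T$. Moreover, every profile $z$ either has $\mathrm{Piv}(z)=N$, or has $o(z)=c$ and $\mathrm{Piv}(z)\supseteq N\setminus T$ for some task $(c,T)$. This proves (S), and (E) for coalitions other than $N$.

Finally, suppose $N$ is a minimal $c$-winning coalition. Then singletons win for the other outcome, and a pivotal deviation from one of their centres has colour $c$. By (S), all voters are pivotal there. ∎

## 4 Applications

### 4.1 An untruthful revelation principle

**Theorem 4 (Direct implementation).** There is an $n_0$, independent of $K$, such that the following hold for $n\ge n_0$.

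1. If $|K|\ge3$, every NE-implementable SCF is NE-implemented by a direct mechanism.
2. If $|K|=2$, every anonymous NE-implementable SCF is NE-implemented by a direct mechanism.
3. If $|K|=2$, some NE-implementable SCF is not NE-implemented by any direct mechanism. The proportion of NE-implementable SCFs for which this happens tends to 0 as $n\to\infty$.

*Proof.* If $F$ is constant, or always gives one voter his favourite outcome in its range, take $o=F$. By Remark 1, only binary rules remain.

Duplicating actions does not affect Lemma 1, and $|L(K)|\ge6$ when $|K|\ge3$. So Theorem 3 gives the first statement. Anonymous binary rules are quota rules, so Theorem 2 gives the second.

By Theorem 3, all binary rules are NE-implementable, and Example 2 provides an exception for the third statement. Korshunov [11] proved that, for a proportion of the monotone Boolean functions tending to 1, all minimal true sets have size within 2 of $n/2$. By duality, the same holds for maximal false sets. Theorem 1 applies to all these rules. ∎

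### 4.2 Models of the logic

A model of the logic of [1] consists of a direct mechanism $\mathit{out}$ and a true profile $<$. That paper defines a best response formula $\mathsf{BR}_i$, and $\mathsf{NE}=\bigwedge_i\mathsf{BR}_i$ holds exactly at the Nash equilibria. The modalities $\Diamond_N$ and $\Box_N$ range over all reported profiles. Theorem 4 gives conditions under which these models are enough for mechanism design.

**Proposition 1.** Let $n\ge n_0$, and suppose that $|K|\ge3$ or that $F$ is anonymous. Then $F$ is NE-implementable by some game form iff there is a function $\mathit{out}$ such that, for every true profile $<$, the model $\langle N,K,\mathit{out},<\rangle$ satisfies
$$\Diamond_N\mathsf{NE}\ \wedge\ \Box_N(\mathsf{NE}\to F(<)).$$

## 5 Discussion and perspectives

In a large electorate, the failure of ordinary voting to implement majority rule is not caused by the size of the ballot. One bit per voter is enough to remove all the wrong pure equilibria.

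Our results establish existence only. The mechanisms are not meant for practical use, the value of $n_0$ given by the proofs is enormous, and we make no claim about mixed equilibria. Two questions remain open:

1. What is the least odd $n>3$ for which majority needs only two actions per voter?
2. Exactly which binary rules need three?

## A Proof of Theorem 1

Throughout, $n$ is large, and $a,b$ are identified with $0,1$ modulo 2. By the hypothesis on critical sets, every coalition of at least $0.501n$ voters is both $a$-winning and $b$-winning.

Split $N$ into a set $I$ of $t=\lfloor\delta n\rfloor$ voters and the remainder $R$. Write a profile as $(u,x)$, with *address* $u\subseteq I$ and $x\subseteq R$. Its *level* is $|x|$. A level $r$ is *middle* if $|r-n/2|\le3\delta n$. For every critical set $C$, the level $|C\cap R|$ is middle.

We first show how to encode the part of a critical set that lies in $I$. An address is even or odd according to its size.

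**Claim 1.** Fix $\eta>0$ and let $t$ be large. Let $G$ be a family of at least $\eta2^t$ even addresses, and $\Sigma$ a set of at most $t^{2/5}$ integers. There is a colouring $\chi$ of the odd addresses such that every $P\subseteq I$ with $|P|\in\Sigma$ equals $\{i\in I:\chi(u\triangle i)=b\}$ for some $u\in G$.

*Proof.* Call $u\in G$ *available* while none of its neighbours is coloured. We treat the sizes $j\in\Sigma$ in turn, each in several rounds.

Suppose at least half of $G$ is available. For uniformly random $v\subseteq I$, each $v\triangle P$ is uniform. So some $v$ makes $v\triangle P$ available for at least a fraction $\eta/2$ of the $j$-sets $P$ not yet encoded. For all these $P$, colour each neighbour of $v\triangle P$ by $b$ if it is at distance $j-1$ from $v$, and by $a$ if it is at distance $j+1$. These prescriptions are consistent, and they encode $P$ at $v\triangle P$.

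An address that loses its availability is at distance 0 or 2 from one of the addresses just used. It is therefore at distance $j-2$, $j$ or $j+2$ from $v$. So round $k=0,1,\dots$ for size $j$ removes at most
$$2^t\min\{3/\sqrt t,\ t^2(1-\eta/2)^k\}$$
available addresses. The sum over $k$ is $O_\eta(2^t\log t/\sqrt t)$, and the sum over $j$ is $o(2^t)$. Hence half of $G$ does stay available throughout. Colour the remaining odd addresses arbitrarily. ∎

Call $x\subseteq R$ *balanced* if $|x|$ and $|R\setminus x|$ both lie between $0.499n$ and $0.501n$. This holds whenever $|x|$ is within 1 of a middle level.

Partition $R$ into 100 parts of size at most $0.01n$, and call a union of two parts a *block*. By the pigeonhole principle, every balanced $x$ has a block $J$ with
$$|x\cap J|\ge0.004n\quad\text{and}\quad|J\setminus x|\ge0.004n.\tag{1}$$

**Claim 2.** For every block $J$ there is a map $\varphi_J:2^R\to\mathbb Z_3$, unaffected by changes inside $J$, such that:

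1. for every $x$, at least $0.54n$ voters $i\in R\setminus J$ have $\varphi_J(x\triangle i)=\varphi_J(x)$;
2. for every balanced $x$ and every $s\in\mathbb Z_3$, at least $0.028n$ voters $i\in x\setminus J$ have $\varphi_J(x\triangle i)=s$, and so do at least $0.028n$ voters $i\in R\setminus(x\cup J)$.

*Proof.* Fix $H\subseteq R\setminus J$ of size $\lfloor0.6n\rfloor$, and choose $\psi:2^H\to\mathbb Z_3$ uniformly at random. Call $y\subseteq H$ *bad* if, for $Y=y$ or $Y=H\setminus y$, some value is taken by $\psi(y\triangle i)$ for fewer than $0.3|Y|-0.001n$ voters $i\in Y$.

By Hoeffding's inequality, this event has probability at most $6\exp(-2\cdot10^{-6}n)$. It is mutually independent of all but at most $n^2$ of the others. The Lovász local lemma [12] says that events of probability at most $p$, each mutually independent of all but $d$ others, can all be avoided if $ep(d+1)\le1$. So some $\psi$ has no bad set.

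Put $\varphi_J(x)=\psi(x\cap H)$. The number of voters in the first statement is at least
$$|R|-|J|-|H|+0.3|H|-0.002n\ \ge\ 0.54n.$$
For balanced $x$, both $x\cap H$ and $H\setminus x$ have at least $0.098n$ members, which gives the second statement. ∎

**Labels.** A *label* is a tuple $\lambda=(J,p,s,\ell)$, where $J$ is a block, $p,s\in\mathbb Z_3$ and $\ell\in\mathbb Z_6$. The number of labels does not depend on $n$.

Give the $k$-th label $\lambda$ to the addresses $u$ with
$$\bigl||u|-t/2-3k\sqrt t\bigr|\le\sqrt t.$$
Addresses with different labels are not adjacent. Let $G_\lambda$ be the set of even addresses that have label $\lambda$, together with all their neighbours having label $\lambda$. By the de Moivre–Laplace theorem, $|G_\lambda|\ge\eta2^t$ for an absolute constant $\eta>0$.

For each middle level $r\equiv\ell\pmod 6$, let $\chi_{\lambda,r}$ be given by Claim 1 for $G_\lambda$ and $\Sigma=\{j:|j+r-q|\le n^{1/3}\}$.

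**Programs.** Each address $u$ with label $\lambda$ receives a *program* $\pi_u$, which assigns $a$, $b$ or a star to every level. Consecutive unstarred levels always get different colours.

- If $u$ is even, the stars are the middle levels $r\equiv\ell\pmod3$. Each star is preceded by $b$ and followed by $a$.
- If $u$ is odd, the stars are the middle levels $r\equiv\ell+1\pmod6$. A maximal run of unstarred levels contains at most one middle level $r\equiv\ell\pmod6$. We choose the alternation on that run so that $\pi_u(r)=\chi_{\lambda,r}(u)$, and arbitrarily if there is no such level.

In both cases, stars are at least three levels apart.

**The colouring.** If $u$ has no label, give $(u,x)$ the colour $|x|\bmod2$.

Suppose $u$ has label $(J,p,s,\ell)$. Call $(u,x)$ *programmed* if (1) holds and $|x\cap J|\equiv p\pmod3$. A programmed profile gets the colour $\pi_u(|x|)$, unless that is a star, in which case the profile is *open*. The other profiles with address $u$ are *auxiliary*, and they are coloured, modulo 2, by
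$$o(u,x)=\begin{cases}|x|+\ell+\mathbf 1\bigl[\,|x\cap J|\equiv p+1 \pmod 3\bigr]&\text{if }\varphi_J(x)=s,\\ |x|&\text{if }\varphi_J(x)=s+1,\\ |x|+1&\text{if }\varphi_J(x)=s+2.\end{cases}$$
Moves in directions of $R\setminus J$ do not change whether a profile is programmed. All neighbours of a programmed profile in directions of $J$ are auxiliary.

No two open profiles are adjacent. Indeed, stars in one program are not consecutive, and adjacent labelled addresses have the same label and opposite parities, so their stars are at different levels. We may therefore complete the colouring by setting $o(z)=f(B(z))$ at every open profile $z$.

**Claim 3.** Every profile $z=(u,x)$ that is not open has at least $0.501n$ pivotal voters.

*Proof.* If $u$ has no label, all of $R$ is pivotal. If $z$ is auxiliary, the voters in the first statement of Claim 2 are pivotal. If $z$ is programmed and neither adjacent level is starred, all of $R\setminus J$ is pivotal.

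Now let $z$ be programmed, of colour $c$, with a star at level $|x|+1$. Level $|x|-1$ is unstarred, so the members of $x\setminus J$ are pivotal. There are at least $0.479n$ of them.

Consider an open neighbour $z'=(u,x')$ at level $|x|+1$. If $\varphi_J(x')\in\{s+1,s+2\}$, all its neighbours in directions of $J$ have the same colour. For one of these two values, that colour is $c$. By Claim 2, at least $0.028n$ of the open neighbours $z'$ have this value.

For such a $z'$, the neighbours in directions of $x'\setminus J$ also have colour $c$. The number of its neighbours of colour $c$ is thus at least
$$|J|+|x'\setminus J|=|x'|+|J\setminus x'|\ge0.503n.$$
These directions form a coalition winning for both outcomes, so $f(B(z'))$ is the colour opposite to $c$. Altogether $z$ has at least $0.479n+0.028n$ pivotal voters.

If the star is at level $|x|-1$, the same argument applies with $x$ and $x'$ replaced by their complements in $R$ in the counts. ∎

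So (S) holds at open profiles by definition, and elsewhere by Claim 3. By Lemma 2, the next claim finishes the proof.

**Claim 4.** Every critical set $C$ is $B(z)$ for some $z$.

*Proof.* Let $x=C\cap R$ and $r=|x|$. Choose a block $J$ satisfying (1), and take the label
$$\lambda=\bigl(J,\ |x\cap J|\bmod3,\ \varphi_J(x),\ r\bmod6\bigr).$$
Let $u\in G_\lambda$ encode $C\cap I$ under $\chi_{\lambda,r}$, and put $z=(u,x)$. We read off the colours of the neighbours of $z$.

- For $i\in I$, the neighbour is programmed and has colour $\chi_{\lambda,r}(u\triangle i)$. This is $b$ iff $i\in C$.
- For $i\in R\setminus J$, the colour is $\pi_u(r-1)=b$ if $i\in x$, and $\pi_u(r+1)=a$ otherwise.
- For $i\in J$, the first line of the auxiliary colouring applies, and $|x\triangle i|+\ell$ is odd. The indicator is 0 if $i\in x$ and 1 otherwise. The colour is therefore $b$ iff $i\in x$.

Hence $B(z)=C$. ∎

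## B Proof of Theorem 2

Exchanging $a$ and $b$ replaces $q$ by $n-q+1$, so we may assume $q\le(n+1)/2$. By Theorem 1, we may further assume $q<(\frac12-\delta)n$. By Lemma 2, we need a colouring in which a profile has colour $a$ iff at least $q$ of its neighbours have colour $b$, and in which every set of size $q-1$ or $q$ occurs as some $B(z)$.

For $q=1$, give colour $b$ to $\emptyset$ and to the odd sets of size at least 3, and colour $a$ to the rest. This works, with $B(\emptyset)=\emptyset$ and $B(\{i\})=\{i\}$. From now on, $q\ge2$.

A *piece* is a partial colouring with two properties:

- each profile coloured $a$ has at least $q$ neighbours coloured $b$;
- each profile coloured $b$ has all its neighbours coloured, and at most $q-1$ of them are coloured $b$.

A piece *encodes* $C$ if $B(z)=C$ for a coloured profile $z$ whose neighbours are all coloured. A union of disjoint pieces is a piece. Translating a piece by $z\mapsto z\triangle v$ gives a piece that encodes the same sets.

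The next claim uses the potential argument of Lovász [13].

**Claim 5.** Every piece extends to a colouring satisfying (S).

*Proof.* Choose an extension that maximises $q-\frac12$ times the number of $b$-profiles, minus the number of edges between $b$-profiles. The profiles of the piece satisfy (S) in every extension. If another profile violated (S), switching its colour would increase this quantity. ∎

It thus suffices to encode all critical sets in disjoint pieces. Let *layer* $k$ be the set of profiles of size $k$. Colouring layers $q-2,\dots,q+3$ by $a,b,a,a,b,a$ gives a piece in which $B(z)=z$ throughout layer $q$. This takes care of the sets of size $q$.

For size $q-1$, let $N=I\sqcup R$ with $t=|I|\le\min\{q-2,\delta n\}$, and write profiles as $(u,x)$ as before. Fix an integer $\rho$. A *job* is a triple $(P,u,Z)$ such that, with $r=q-1-|P|$:

- $P\subseteq u\subseteq I$ and $|u|=\rho-r$;
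- $Z$ is a family of $r$-subsets of $R$ at pairwise distance at least 8.

**Claim 6.** Suppose that either $t=0$ and $\rho=q-1$, or $q+2\le\rho\le q+2\sqrt n$. Take a non-empty collection of jobs whose addresses are at pairwise distance at least 5. Then some piece on layers $\rho-4,\dots,\rho+5$ encodes $P\cup x$ for every job $(P,u,Z)$ and every $x\in Z$.

*Proof.* Start by colouring the ten layers as follows, ignoring negative layers.

| $\rho-4$ | $\rho-3$ | $\rho-2$ | $\rho-1$ | $\rho$ | $\rho+1$ | $\rho+2$ | $\rho+3$ | $\rho+4$ | $\rho+5$ |
|---|---|---|---|---|---|---|---|---|---|
| $a$ | $b$ | $a$ | $b$ | $a$ | $b$ | $a$ | $a$ | $b$ | $a$ |

Then, for each job, switch the colours of the following profiles, as far as they lie in layers at most $\rho+2$:

- (i) the profiles $(u,x)$ such that $x$ contains a member of $Z$;
- (ii) the profiles $(u\triangle i,x)$ with $i\in I\setminus P$ and $|x|\ge r$.

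Call a neighbour *internal* if it has the same address, and *upper* or *lower* according to its layer. We use four observations.

- Switched profiles lie in layers $\rho-1,\dots,\rho+2$. Up to layer $\rho+2$, their internal upper neighbours are switched too.
- Each address is within distance 2 of at most one job address.
- At a job address, an unswitched $(u,x)$ with $|x|\le r+1$ has at most one switched internal upper neighbour. Such a neighbour is determined by a member of $Z$ within distance 3 of $x$, and there is at most one.
- For large $n$, we have $n-t-\rho-3\ge q$.

*Unswitched profiles of colour $b$.* Any neighbour of colour $b$ is switched. At an address of type (ii), an unswitched profile with a switched internal upper neighbour has $|x|=r-1$. It then lies in layer $\rho-2$ or $\rho$, and so has colour $a$. With the third observation, our profile thus has at most one internal neighbour of colour $b$. It has at most $t+1\le q-1$ in all.

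*Switched profiles of colour $b$.* These lie in layer $\rho$ or $\rho+2$, and their internal upper neighbours have colour $a$. In type (ii) we have $|x|\ge r+1$, so the internal lower neighbours have colour $a$ too. This leaves at most $t$ neighbours of colour $b$.

In type (i), let $y\in Z$ be contained in $x$. An internal lower neighbour can have colour $b$ only in a direction of $y$. The neighbour in a direction $i\in I$ has colour $b$ iff $i\in P$. So there are at most $r+|P|=q-1$ neighbours of colour $b$. When $x=y$, we get exactly $B(u,x)=P\cup x$.

*Switched profiles of colour $a$.* These lie in layers $\rho\pm1$. All their internal upper neighbours have colour $b$, and there are at least $q$ of them.

*Unswitched profiles of colour $a$.* In layers $\rho-4$ and $\rho+3$, all upper neighbours have colour $b$. In layer $\rho+5$, all lower neighbours do. There remain layers $\rho-2$, $\rho$ and $\rho+2$.

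Suppose first that the address belongs to a job. In layers $\rho-2$ and $\rho$, all but at most one of the internal upper neighbours have colour $b$, which is enough. In layer $\rho+2$, colour $b$ is taken by the $r+2$ internal lower neighbours and by the $|P|$ neighbours in directions of $P$. This makes $q+1$.

Suppose now that the address belongs to no job. Then $t>0$, so $\rho\ge q+2$. No internal lower neighbour is switched. By the second observation, at most two other lower neighbours are switched, and none is if the profile lies in layer $\rho-2$. At least $\rho-2\ge q$ lower neighbours therefore have colour $b$. ∎

By greedy colouring, the $r$-subsets of $R$ can be partitioned into at most $n^7$ *classes*, each with pairwise distances at least 8. We finish in two cases.

**Case $q\le n/5$.** Apply Claim 6 with $t=0$ to each class of $(q-1)$-sets separately. Together with the piece for size $q$, this gives at most $n^7+1$ pieces, each within distance $q+4$ of $\emptyset$. Translate them by independent uniformly random sets. By Hoeffding's inequality, with probability tending to 1 the translating sets are at pairwise distance more than $0.45n>2(q+4)$. The translated pieces are then disjoint.

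**Case $q>n/5$.** Partition $N$ into $2/\delta$ parts whose sizes differ by at most 1. Every $(q-1)$-set meets some part $I$ in at most $(\frac12-\delta)|I|$ voters.

To each pair consisting of a part $I$ and a residue modulo 5, assign its own number $\sigma=\lceil\sqrt n\rceil+10k$, with $0\le k<10/\delta$. Put $\rho=q-1+\sigma$. The corresponding ranges of ten layers are disjoint from one another and from layers $q-2,\dots,q+3$.

Fix such a pair, and let $t=|I|$. For every $j\le(\frac12-\delta)t$ of the given residue, every $j$-set $P\subseteq I$, and every class $Z$ of $(q-1-j)$-subsets of $R$, we need an address $u\supseteq P$ of size $j+\sigma$. The chosen addresses must be at pairwise distance at least 5. This is automatic for different values of $j$, so fix $j$.

Form a graph on the candidate triples $(P,u,Z)$, grouped according to $(P,Z)$. Join triples in different groups when their addresses are within distance 4. The maximum degree is at most
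$$\Delta=t^4n^7\binom{j+\sigma}{\sigma}.$$
Since $t-j\ge(\frac12+\delta)t$ and $j+\sigma\le t/2$, each group has size
$$\binom{t-j}{\sigma}\ \ge\ (1+2\delta)^\sigma\binom{j+\sigma}{\sigma}\ \ge\ 2\Delta.$$
Haxell's theorem [14] states that, if the vertices of a graph of maximum degree at most $\Delta$ are partitioned into groups of size at least $2\Delta$, then some independent set meets every group. This provides the addresses.

Claim 6 now encodes every $(q-1)$-set in one of a family of disjoint pieces. In both cases, Claim 5 and Lemma 2 complete the proof. ∎
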